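\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm,a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\zz}{\mathfrak{z}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hsi}{\widehat{\sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Minimax volatility forecasting in time-inhomogeneous GARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
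This paper determines, up to a constant factor, how accurately volatility can be forecast one step ahead when a GARCH$(p,q)$ model is only a local approximation. Let $m(t)$ be the length of the longest interval ending at $t$ on which the expected Kullback--Leibler bias of the model stays below a fixed level. We construct a single procedure whose cumulative risk is at most a constant times $\sum_t\varphi\{1/m(t)\}$, for every horizon and every nondecreasing concave function $\varphi\ge0$ of the truncated squared error in log-volatility. For Gaussian innovations and a free intercept, the same sum is a minimax lower bound for every possible sequence of lengths, even if the sequence is known. The upper bound allows any predictable volatility, provided that the returns have a bounded third logarithmic moment and the innovations are sub-Gaussian with a bounded density. The parameter set is compact. It either consists of identified, strictly stationary models with positive coefficients, or satisfies a fourth-moment condition. In the second case it may contain constant volatility, ARCH and unidentified GARCH models together.
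\end{abstract}

\section{Introduction}

The ARCH and GARCH models (Engle, 1982; Bollerslev, 1986) describe financial returns well over limited periods, but their coefficients rarely stay fixed for many years. A forecaster must therefore keep deciding how much of the past to use. One can base this decision on a model for the changes, such as smoothly varying coefficients (Dahlhaus and Subba Rao, 2006). The local parametric approach avoids such a model and selects an interval of homogeneity from the data (Spokoiny, 1998; Mercurio and Spokoiny, 2004; Spokoiny, 2009).

\v{C}\'\i\v{z}ek, H\"ardle and Spokoiny (2009), henceforth CHS, developed this approach for conditional heteroscedasticity models. Their benchmark is an oracle that knows, at each time $t$, the length $m(t)$ of the longest past interval with a small modeling bias. Its squared estimation error is of order $1/m(t)$. CHS compare their local change-point estimate with this oracle. Their inequality bounds the expected logarithm of the loss, and it contains a critical value that is logarithmic in the largest candidate length. It leaves open whether the forecasting accuracy of the oracle can be reached, and whether it can be improved. CHS also ask how to choose among the constant, ARCH and GARCH approximations, whose ranking changes over time in their data.

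At a fixed point, adaptation in mean squared error is known to cost a logarithmic factor (Lepski, 1990; Brown and Low, 1996). This cost can vanish when the error is integrated and the whole sample is available; see Lepski et al.\ (1997), Cai and Low (2005), and the oracle inequalities of Lepski (2015) for restricted classes of varying bandwidths. A forecaster has only the past. For independent observations, Mazzetto and Upfal (2023) and Huang and Wang (2023) select look-back windows under unknown drift. Baby and Wang (2019) and Gafni et al.\ (2026) study the cumulative squared error for means of bounded variation and piecewise constant means, respectively. The closest of these results is that of Huang and Wang. It bounds the regret through a segmentation into nearly stationary pieces and is optimal up to logarithmic factors.

We show that the oracle lengths determine the forecasting risk with no logarithmic gap. Let $D_t$ be the error of the forecast of $\log\sigma_t^2$, truncated at one. Under the assumptions of Section~\ref{Spar}, one procedure satisfies
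\begin{equation}\label{intro}
\sum_{t=1}^n\E\,\varphi(D_t^2)\le C\sum_{t=1}^n\varphi\{1/m(t)\}
\end{equation}
for all $n$ and all nondecreasing concave $\varphi\ge0$, with the same constant. This covers squared and absolute errors, and it bounds the number of errors above any given level. No pattern of breaks or smoothness is assumed. With Gaussian innovations and a free intercept, the right-hand side is the order of the minimax risk for every prescribed sequence $m(1),\ldots,m(n)$. Thus knowing all the intervals of homogeneity in advance is worth at most a constant factor. In the same setting, no procedure satisfies (\ref{intro}) for $\varphi(y)=y^\gamma$ with $\gamma>1$.

The proof has two main parts. The first is a deterministic inequality for a new selection rule. It applies to arbitrary estimates in a bounded metric space and requires nothing of estimates computed across a break. The rule starts each search from the scale found previously and tests for several change points at once. Its pairwise comparisons come from Lepski's method, and its fixed penalty per dyadic block comes from tree-structured estimation and coding (Donoho, 1997; Willems et al., 1995; Veness et al., 2013). Huang and Wang (2023) also reuse the previous window, to save computation, but keep thresholds of order $\log n$. The second part is an exponential bound for the GARCH quasi-likelihood estimate after an arbitrary history. Under a fourth-moment condition it needs no identifiability. This lets one procedure compete with the constant, ARCH and GARCH oracles together.

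Section~\ref{Spar} treats parametric estimation, and Section~\ref{Sproc} defines the procedure. Section~\ref{Stheory} contains the oracle inequality and the lower bounds. Section~\ref{Sappl} applies them to varying coefficients. All proofs are in the Appendix.

\section{Parametric estimation in GARCH models}\label{Spar}

We observe $Y_t=\sigma_t\varepsilon_t$ for $t\ge1$ and put $Y_t=0$ for $t\le0$. For some filtration $(\cF_t)$, the volatility $\sigma_t>0$ is $\cF_{t-1}$-measurable, while $\varepsilon_t$ is $\cF_t$-measurable and independent of $\cF_{t-1}$. The innovations have a common law with a bounded density, mean zero, variance one, and $\E\exp(\kappa_0\varepsilon_t^2)<\infty$ for some $\kappa_0>0$. The only restriction on the true volatility is
\begin{equation}\label{mom}
\sup_t\E\log^3(1+Y_t^2)\le M .
\end{equation}

The approximating model has parameter $\theta=(\omega,\alpha_1,\ldots,\alpha_p,\beta_1,\ldots,\beta_q)^\top$ and volatility
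\begin{equation}\label{garch}
\sigma_t^2(\theta)=\omega+\sum_{i=1}^p\alpha_iY_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2(\theta)
=\psi_0(\theta)+\sum_{j\ge1}\psi_j(\theta)Y_{t-j}^2 .
\end{equation}
Here $\psi_0=\omega/\cB(1)$ and $\sum_{j\ge1}\psi_jz^j=\cA(z)/\cB(z)$, with $\cA(z)=\sum_i\alpha_iz^i$ and $\cB(z)=1-\sum_j\beta_jz^j$. The last expression in (\ref{garch}) fixes the initial values. We write $\P_{\theta,a}$ for the law under which $Y_1,\ldots,Y_a$ are given and $Y_t=\sigma_t(\theta)\varepsilon_t$ for $t>a$. Under this law, the vector
\[
X_t=\bigl(\sigma_{t+1}^2(\theta),\ldots,\sigma_{t+1-q}^2(\theta),Y_t^2,\ldots,Y_{t+1-p}^2\bigr)^\top
\]
satisfies $X_t=\Phi_tX_{t-1}+(\omega,0,\ldots,0)^\top$, where the matrix $\Phi_t=\Phi_t(\theta)$ is affine in $\varepsilon_t^2$.

Throughout, $\Theta$ is a compact subset of $\{\omega>0,\ \alpha_i\ge0,\ \beta_j\ge0,\ \sum_j\beta_j<1\}$ that satisfies one of the following conditions.
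\begin{description}
\item[(R)] For every $\theta\in\Theta$, all coordinates are positive, $\cA$ and $\cB$ are coprime, and the top Lyapunov exponent of $(\Phi_t)$ is negative.
\item[(S)] For every $\theta\in\Theta$, the spectral radius of $\E(\Phi_t\otimes\Phi_t)$ is less than one.
\end{description}

\begin{remark}
These are the usual conditions for strict stationarity (Bougerol and Picard, 1992) and for a finite fourth moment (Ling and McAleer, 2002). For GARCH$(1,1)$, (R) means $\alpha,\beta>0$ and $\E\log(\beta+\alpha\varepsilon_t^2)<0$, so integrated GARCH is allowed. Condition (S) means $\E(\beta+\alpha\varepsilon_t^2)^2<1$. It allows $\beta=0$, and also $\alpha=0$, where $\beta$ is not identified.
\end{remark}

For an interval $K$ of integers, let $\tth_K$ be a measurable maximizer over $\Theta$ of the quasi-log-likelihood
\[
L_K(\theta)=-\frac12\sum_{t\in K}\bigl\{\log\sigma_t^2(\theta)+Y_t^2/\sigma_t^2(\theta)\bigr\}.
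\]
We compare parameters and variances, respectively, by
\[
\rho^2(\theta,\theta')=\sum_{j=0}^{p+q}\{\psi_j(\theta)-\psi_j(\theta')\}^2,
\qquad D(v,v')=\min\{1,|\log(v/v')|\}.
\]
The pseudometric $\rho$ vanishes exactly when the two parameters give the same forecasts. Under (R) it is equivalent to the Euclidean distance. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\Theta$ and the innovation law.

\begin{theorem}\label{Tpar}
There are $b\in(0,1)$ and $\nu,C,c>0$ with the following property. Put
\[
Q_a=1+\sum_{j\ge1}b^jY_{a+1-j}^2,\qquad V_a=Q_a^\nu .
\]
For every $\theta\in\Theta$, every history $Y_1,\ldots,Y_a$, every interval $K=(a,a+m]$ and every $y\ge0$,
\[
\P_{\theta,a}\bigl\{m\rho^2(\tth_K,\theta)>y\bigr\}\le CV_ae^{-cy}.
\]
\end{theorem}

This is a counterpart of Theorem~2.1 of CHS. We need the explicit dependence on the history because the data before an interval of homogeneity are arbitrary.

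\section{Sequential adaptive estimation}\label{Sproc}

A \emph{block} is an interval of integers $(i2^k,(i+1)2^k]$ with $i,k\ge0$. Two blocks are nested or disjoint. A \emph{partition} always means a partition into blocks, and $|\cP|$ is the number of its members. For a block $B$ and $0\le j\le\log_2|B|$, let $B^{(j)}$ be the block of length $2^{-j}|B|$ with the same right end as $B$. For a block $J$ not containing $1$, let $J^-$ be the preceding block of the same length. The procedure has one tuning constant $\zz>0$.

\subsection{Test of homogeneity against several change points}

Suppose that a value $u\in\Theta$ is being used for forecasting on a block $I$. After observing $Y_t$, $t\in I$, compute
\begin{equation}\label{test}
T_{I,t}(u)=\max_{\cP}\Bigl\{\sum_{K\in\cP,\ \max K\le t}|K|\rho^2(\tth_K,u)-\zz|\cP|\Bigr\},
\end{equation}
where $\cP$ runs over the partitions of $I$. An \emph{alarm} occurs at the first $t$ with $T_{I,t}(u)>0$. We then fix a maximizing partition and call it the alarm partition. It has a member ending at $t$. Otherwise its sum would be empty, or it would have caused an earlier alarm.

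Isolating one short block $K$ costs about $\zz\log_2(|I|/|K|)$ in (\ref{test}). Nearby blocks share this cost, so that evidence from many small deviations accumulates.

\subsection{Adaptive search for the interval of homogeneity}

The procedure works in \emph{episodes}. Each episode starts after a time $a$, with a reference block $B$ ending at $a$.

\begin{description}
\item[(A) Initialization.] Choose any $\hth_1\in\Theta$. Put $a=1$ and $B=\{1\}$.
\item[(B) Episode.] Repeat the following steps.
\begin{enumerate}
\item Find the smallest $j\ge0$ such that
\begin{equation}\label{pre}
|B^{(l)}|\,\rho^2(\tth_{B^{(l)}},\tth_{B^{(j)}})\le\zz\,l\qquad\text{for all }j<l\le\log_2|B|.
\end{equation}
Put $S=B^{(j)}$ and $u=\tth_S$.
\item If $(a,a+2|S|]$ is a block, denote it by $I$ and call the episode \emph{doubled}. Otherwise put $I=(a,a+|S|]$.
\item For $t=a+1,a+2,\ldots$, set $\hth_t=u$, observe $Y_t$, and compute $T_{I,t}(u)$. Stop at an alarm or at the end of $I$.
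\item After an alarm, let the new $B$ be the member of the alarm partition ending at $t$. Otherwise let it be $I$. Put $a=t$.
\end{enumerate}
\end{description}

The forecast is $\hsi_t^2=\sigma_t^2(\hth_t)$, which depends only on $Y_1,\ldots,Y_{t-1}$. Up to time $n$, fewer than $2n$ estimates $\tth_K$ are needed. The maximum in (\ref{test}) is found recursively by comparing each block with its two halves. A new observation changes this recursion at $O(\log n)$ blocks.

\subsection{Choice of the critical value}

The next result shows that a fixed critical value suffices. It is deterministic and makes no use of the GARCH structure.

\begin{theorem}\label{Tdet}
Let $(\Theta,\rho)$ be any pseudometric space with squared diameter at most $\kappa$, where $\kappa>0$. Run the procedure with arbitrary points $\tth_K\in\Theta$ and with $\zz\ge400\kappa$.

Let $\cJ$ be a partition of $[1,n]$ whose first member is $\{1\}$ and in which each member is at most twice as long as its predecessor. For $J\in\cJ$, let $\theta_J\in\Theta$ and $Z_J\ge0$. If $|J|\ge2$, assume that
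\begin{equation}\label{noise}
\sum_{K\in\cP}|K|\rho^2(\tth_K,\theta_J)\le\kappa|\cP|+Z_J
\quad\text{for every partition $\cP$ of $J$ or of $J^-$.}
\end{equation}
Let $\cT$ be the set of blocks of length at most $n$ that contain a member of $\cJ$. Let $N_J$ be the smallest size of a partition of $J$ on whose members $\hth_t$ is constant. Then, for every nondecreasing $w\ge0$ with $w(2m)\le4w(m)$,
\[
\sum_{J\in\cJ}w(|J|)\Bigl\{\sum_{t\in J}\rho^2(\hth_t,\theta_J)+\zz N_J\Bigr\}
\le C\Bigl\{\zz\sum_{K\in\cT}w(|K|)+\sum_{J\in\cJ}w(|J|)Z_J\Bigr\},
\]
where $C$ is an absolute constant.
\end{theorem}

With $w=1$, the total loss is of the order of $\zz|\cT|$ plus noise. The freedom to choose $w$ shows that the allowance for a turbulent period, with many short blocks, cannot be spent in a calm one. This is the reason why one procedure serves all concave losses.

\section{Theoretic properties}\label{Stheory}

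We first derive (\ref{noise}) from the small modeling bias condition. We then state the oracle result and show that it is optimal.

\subsection{Small modeling bias}

Let $\cK(v,v')$ be the Kullback--Leibler divergence of the law of $\sqrt v\,\varepsilon_t$ from that of $\sqrt{v'}\,\varepsilon_t$. Fix $\Delta>0$. As in CHS, an interval $I$ satisfies the small modeling bias (SMB) condition with parameter $\theta\in\Theta$ if
\begin{equation}\label{smb}
\E\Delta_I(\theta)\le\Delta,\qquad\text{where }\ \Delta_I(\theta)=\sum_{t\in I}\cK\{\sigma_t^2,\sigma_t^2(\theta)\}.
\end{equation}

\begin{theorem}\label{Tsmb}
There is a constant $\kappa\ge\max\{1,\sup\rho^2\}$, depending only on $\Theta$ and the innovation law, with the following property. Suppose that a block $J$ satisfies (\ref{smb}) with parameter $\theta$. Then there is a random variable $Z=Z(J,\theta)\ge0$ with $\E Z\le C(1+\Delta+M)$ such that, for all partitions $\cP$ of $J$ and all points $u_K\in\Theta$,
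\begin{align}
\sum_{K\in\cP}|K|\rho^2(\tth_K,\theta)&\le\kappa|\cP|+Z,\label{Z1}\\
\sum_{K\in\cP}\sum_{t\in K}D^2\{\sigma_t^2(u_K),\sigma_t^2(\theta)\}
&\le C\sum_{K\in\cP}|K|\rho^2(u_K,\theta)+\kappa|\cP|+Z.\label{Z2}
\end{align}
\end{theorem}

\subsection{The oracle lengths and the oracle result}

The \emph{oracle length} $m(t)$ is the largest $m\in\{1,\ldots,t\}$ such that $(t-m,t]$ satisfies (\ref{smb}) with some parameter. Let $\theta^*(t)$ be any such parameter. If there is none, put $m(t)=1$ and choose $\theta^*(t)\in\Theta$ arbitrarily. Since (\ref{smb}) passes to subintervals,
\begin{equation}\label{profile}
1\le m(t)\le t,\qquad m(t+1)\le m(t)+1 .
\end{equation}
We call any integer sequence with these properties a \emph{profile}. A \emph{concave loss} is a nondecreasing concave function $\varphi:[0,\infty)\to[0,\infty)$.

\begin{theorem}\label{Tmain}
Let the assumptions of Section~\ref{Spar} hold, and let $\zz\ge400\kappa$ with $\kappa$ from Theorem~\ref{Tsmb}. For all $n\ge1$, all $\Delta>0$ and all concave losses $\varphi$,
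\[
\sum_{t=1}^n\E\,\varphi\Bigl[D^2(\hsi_t^2,\sigma_t^2)+\rho^2\{\hth_t,\theta^*(t)\}\Bigr]
\le C(\zz+\Delta+M)\sum_{t=1}^n\varphi\{1/m(t)\}.
\]
\end{theorem}

The procedure does not use $n$, $\Delta$, $M$ or $\varphi$. The bound concerns the error in forecasting the true volatility, and it is linear in $\Delta$. The choices $\varphi(y)=y$ and $\varphi(y)=\sqrt y$ give squared and absolute errors on the logarithmic scale. The choice $\varphi(y)=\min(1,y/x)$ bounds the expected number of times with squared error above $x$ by a multiple of $\sum_t\min[1,1/\{xm(t)\}]$.

\begin{remark}
Under (S), the set $\Theta$ may contain constant, ARCH and GARCH submodels with no separation between them. At each time, $m(t)$ is at least the largest of their oracle lengths. The procedure thus matches an oracle that changes the submodel whenever it likes. This answers the model selection question in Section~6.1 of CHS up to a constant factor, which depends on the whole set $\Theta$.
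\end{remark}

\subsection{Optimality}

Here the innovations are Gaussian. We also assume that the intercept is \emph{free}: $\Theta$ contains a nondegenerate segment along which only $\omega$ varies. For a profile $\bar m$, let $\mathfrak P(\bar m)$ be the class of processes that satisfy (\ref{mom}) and have $m(t)\ge\bar m(t)$ for all $t\le n$.

\begin{theorem}\label{Tlow}
Let the innovations be Gaussian and the intercept free. There is $M_0=M_0(\Theta)$ such that, for $M\ge M_0$ and $\Delta>0$, every $n$, every profile $\bar m$ and every concave loss $\varphi$,
\[
c\sum_{t=1}^n\varphi\{1/\bar m(t)\}
\le\inf_{\widehat v}\sup_{\P\in\mathfrak P(\bar m)}\sum_{t=1}^n\E\,\varphi\{D^2(\widehat v_t,\sigma_t^2)\}
\le C\sum_{t=1}^n\varphi\{1/\bar m(t)\}.
\]
The infimum is over all positive forecasts $\widehat v_t=\widehat v_t(Y_1,\ldots,Y_{t-1})$, and $c,C$ depend only on $\Theta$, $\Delta$ and $M$. The procedure of Section~\ref{Sproc} with $\zz=400\kappa$ attains the upper bound for all $n$, $\bar m$ and $\varphi$ at once.
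\end{theorem}

Among power losses, concavity is exactly the condition for such a result.

\begin{theorem}\label{Tconvex}
Let the innovations be Gaussian, the intercept free, and $\gamma>1$. For all large $n$ and any forecasts $\widehat v_t$, there is a process satisfying (\ref{mom}) with $M=M_0$ for which
\[
\sum_{t=1}^n m(t)^{-\gamma}\le\frac{2\gamma}{\gamma-1}
\qquad\text{and}\qquad
\sum_{t=1}^n\E D^{2\gamma}(\widehat v_t,\sigma_t^2)\ge c\log n ,
\]
where $c>0$ depends only on $\Theta$ and $\gamma$.
\end{theorem}

\section{Applications}\label{Sappl}

Consider the varying-coefficient model with Gaussian innovations,
\[
\sigma_t^2=\omega_t+\sum_{i=1}^p\alpha_{it}Y_{t-i}^2+\sum_{j=1}^q\beta_{jt}\sigma_{t-j}^2 ,
\]
where the coefficients form a deterministic path $\theta_t\in\Theta$. Assume that $\E\sigma_t^4\le M'$ for all $t$, including the initial values. For $0<\gamma\le1$, write $\mathcal R_\gamma=\sum_{t\le n}\E D^{2\gamma}(\hsi_t^2,\sigma_t^2)$.

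\begin{corollary}\label{Crates}
In this model, with $\zz\ge400\kappa$, the following bounds hold with constants depending only on $\Theta$, $M'$, $\zz$ and $\gamma$.
\begin{enumerate}
\item[(i)] If the path is constant on each of $k$ intervals that partition $[1,n]$, then $\mathcal R_1\le Ck\log(en/k)$, and $\mathcal R_\gamma\le Ck^\gamma n^{1-\gamma}$ for $\gamma<1$.
\item[(ii)] Let $0<s\le1$. If $\sum_i|\theta_{t_{i+1}}-\theta_{t_i}|^{1/s}\le H^{1/s}$ for all increasing sequences $(t_i)$ in $[1,n]$, then
\[
\mathcal R_\gamma\le C\sum_{t=1}^nt^{-\gamma}+Cn\,(Hn^{-s})^{2\gamma/(2s+1)} .
\]
\end{enumerate}
\end{corollary}

In (i) the intervals need not be blocks, and the breaks may have any size and spacing. Part (ii) includes $\theta_t=\theta(t/n)$ for a H\"older function of exponent $s$, where the average squared error is $O(n^{-2s/(2s+1)})$. For $s=1$ it covers all paths of total variation at most $H$, and gives $\mathcal R_1\le C(\log(en)+n^{1/3}H^{2/3})$.

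\section{Conclusion}

For the GARCH families considered here, the small modeling bias oracle can be matched up to a constant in cumulative forecasting risk, for all concave losses at once. With Gaussian innovations and a free intercept, its interval lengths determine the minimax risk. We have not optimized the constants or studied the procedure numerically, and the value $400\kappa$ is likely to be conservative. The results concern sums over time and one-step forecasts. They do not cover noncompact parameter sets or heavy-tailed innovations.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{Tpar}]
The last two steps follow the scheme of Ibragimov and Has'minskii (1981). The derivative bounds under (R) are of the kind used by Berkes et al.\ (2003).

\emph{Step 1: coefficients.} By compactness there is $b_0\in(0,1)$ such that $|\cB(z)|\ge c$ for $|z|\le1/b_0$, uniformly on the convex hull of $\Theta$. Hence $\psi_j\le Cb_0^j$. Fix $b\in(b_0,1)$. Then $c\le\sigma_t^2(\theta)\le CQ_{t-1}$.

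For two parameters put $\delta_j=\psi_j(\theta)-\psi_j(\theta')$ and $\rho=\rho(\theta,\theta')$. We have
\begin{equation}\label{poly}
(\cA-\cA')\cB-\cA(\cB-\cB')=\cB\cB'\sum_{j\ge1}\delta_jz^j .
\end{equation}
The left side has degree at most $p+q$. Its coefficients are therefore determined by $\delta_1,\ldots,\delta_{p+q}$ and are bounded by $C\rho$. Dividing by $\cB\cB'$ gives
\begin{equation}\label{coef}
|\delta_j|\le Cb_0^j\rho\qquad(j\ge0).
\end{equation}
Under (R), consider the map $(f,g)\mapsto f\cB-\cA g$ on polynomials of degrees at most $p$ and $q$ that vanish at zero. It is injective: $f\cB=\cA g$ forces $g$ to be a constant multiple of $\cB$, hence zero. Its smallest singular value is bounded below on $\Theta$. Together with $\omega=\psi_0\cB(1)$, (\ref{poly}) gives $|\theta-\theta'|\le C\rho$. The reverse inequality follows from smoothness.

\emph{Step 2: derivatives.} Under (R), put $x(\theta)=\theta$. Under (S), put $x(\theta)=(b^{-j}\psi_j(\theta))_{j\ge0}\in\ell^2$. In both cases $\|x(\theta)-x(\theta')\|$ is equivalent to $\rho$. The function $\sigma_t^2(x)$ is defined and bounded below on the convex hull $\mathcal X$ of $x(\Theta)$. We claim that $g_t=\log\sigma_t^2$ satisfies on $\mathcal X$
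\begin{equation}\label{deriv}
\|\nabla g_t\|\le A_t,\quad\|\nabla^2g_t\|\le A_t^2,\qquad
A_t=\begin{cases}C(1+\log Q_{t-1})&\text{under (R)},\\ CQ_{t-1}&\text{under (S)},\end{cases}
\end{equation}
where $C\ge1$. Under (S), $\sigma_t^2(x)$ is linear with gradient $(1,bY_{t-1}^2,b^2Y_{t-2}^2,\ldots)$, whose norm is at most $Q_{t-1}$. Under (R), $\psi_j$ for $j\ge1$ is a polynomial of degree at most $j$ with nonnegative coefficients, in variables bounded away from zero. Its derivatives of order $i\le2$ are thus at most $Cj^i\psi_j$. Splitting the series at any $h\ge1$ gives
\[
\|\nabla^i\sigma_t^2\|\le Ch^i\sigma_t^2+Ce^{-ch}Q_{t-1}.
\]
The choice $h=C(1+\log Q_{t-1})$ proves (\ref{deriv}).

\emph{Step 3: drift.} For each $\theta$ there are $N$ and $\nu>0$ with $\E\|\Phi_N\cdots\Phi_1\|^\nu<1$. Under (R), take $N$ with $\E\log\|\Phi_N\cdots\Phi_1\|<0$ and then $\nu$ small. Under (S), the second moment tends to zero, so the inequality holds for $\nu=2$ and, by continuity, for some $\nu>2$. It persists in a neighborhood of $\theta$ and for smaller positive $\nu$. A finite cover and submultiplicativity now give a common $\nu$, with $\nu>2$ under (S), and $\tau<1$ such that $\E\|\Phi_k\cdots\Phi_1\|^\nu\le C\tau^k$ on $\Theta$.

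Note that $|X_a|\le CQ_a$ and $Q_{a+k}\le1+b^kQ_a+\sum_{j=1}^kb^jY_{a+k+1-j}^2$. Iterate the recursion for $X_t$, and use Minkowski's inequality if $\nu\ge1$ and subadditivity of $y^\nu$ otherwise. After increasing $\tau<1$, we obtain
\begin{equation}\label{drift}
\E_{\theta,a}V_{a+k}\le C_1(1+\tau^kV_a).
\end{equation}
Fix $N_0\ge2$ with $C_1\tau^{N_0}\le1/2$. In both cases there is also $\chi>0$ such that
\begin{equation}\label{AV}
A_t^{2+2\chi}\le CV_{t-1}.
\end{equation}

\emph{Step 4: separation.} Fix $\theta'$ with $\rho=\rho(\theta,\theta')>0$, and write $D_t=D\{\sigma_t^2(\theta),\sigma_t^2(\theta')\}$. We show that, for each fixed $c_0>0$,
\begin{equation}\label{sep}
\E_{\theta,a}\exp\Bigl(-c_0\sum_{t\in K}D_t^2\Bigr)\le CV_ae^{-cm\rho^2}.
\end{equation}
Suppose that $V_t\le8C_1$. Then
\[
\sigma_{t+N}^2(\theta)-\sigma_{t+N}^2(\theta')=(\delta_0+e)+\sum_{j=1}^{N-1}\delta_jY_{t+N-j}^2 ,
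\]
where $e$ is known at time $t$ and $|e|\le Cb_0^NQ_t\rho$ by (\ref{coef}). Fix $N>\max(N_0,p+q)$ so large that $|e|\le\rho/2$. The coefficient vector of this polynomial then has norm at least $\rho/2$.

Under $\P_{\theta,t}$, the vector $(Y_{t+1},\ldots,Y_{t+N-1})$ has a uniformly bounded density. By (\ref{drift}), it lies in a fixed cube with probability at least $3/4$. For a unit vector $v$, the Lebesgue measure of the part of the cube where $|v_0+\sum_jv_jy_j^2|\le\eta$ tends to zero with $\eta$. The convergence is uniform in $v$, by compactness and because a nonzero polynomial vanishes only on a null set. On the cube, both variances are bounded. Hence $\P_{\theta,t}(D_{t+N}\ge c\rho)\ge1/2$.

It follows that, for some $c_1>0$, every history and every $\eta>0$,
\[
\E_{\theta,t}\bigl\{e^{-c_0D_{t+N}^2}(1+\eta\rho^2V_{t+N})\bigr\}
\le1-c_1\rho^2\one(V_t\le8C_1)+\eta\rho^2(V_t/2+C_1).
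\]
Take $\eta=c_1/(2C_1)$. Whether or not $V_t\le8C_1$, the right side is at most $1-c_1\rho^2/2+3\eta\rho^2V_t/4$. Since $\rho$ is bounded, this is at most $(1-c\rho^2)(1+\eta\rho^2V_t)$. Iterating $\lfloor m/N\rfloor$ times proves (\ref{sep}).

\emph{Step 5: a fixed alternative.} Put $U(r)=\{\log r-(r-1)\varepsilon_1^2\}/2$. For some $\mu,c_0>0$,
\begin{equation}\label{onestep}
\E e^{2\mu U(r)}\le\exp\{-c_0\min(1,\log^2r)\}\qquad(r>0).
\end{equation}
Indeed, let $\mu_0=\min(\kappa_0,1/2)$. Then $\E e^{\mu_0U(r)}$ is $O(r^{\mu_0/2})$ as $r\to0$. It is $O(r^{-1/4})$ as $r\to\infty$, because the density is bounded. So it is at most $1/2$ outside a compact subset of $(0,\infty)$, and there Jensen's inequality gives (\ref{onestep}) for $2\mu\le\mu_0$. On the compact set, $\E U(r)\le-c(r-1)^2$ and $|U(r)|\le C|r-1|(1+\varepsilon_1^2)$. A second-order expansion gives (\ref{onestep}) for small $\mu$.

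Given the past, the $t$-th term of $L_K(\theta')-L_K(\theta)$ has the law of $U(r)$ with $r=\sigma_t^2(\theta)/\sigma_t^2(\theta')$. Hence
\[
\E_{\theta,a}\exp\Bigl[2\mu\{L_K(\theta')-L_K(\theta)\}+c_0\sum_{t\in K}D_t^2\Bigr]\le1 .
\]
The Cauchy--Schwarz inequality, (\ref{sep}) and Markov's inequality yield
\begin{equation}\label{fixed}
\P_{\theta,a}\{L_K(\theta')-L_K(\theta)\ge-1\}\le CV_ae^{-c_2m\rho^2(\theta,\theta')}.
\end{equation}

\emph{Step 6: the maximum.} For an integer $R\ge1$, suppose that
\[
\Theta_R=\{\theta'\in\Theta:R\le\sqrt m\,\rho(\theta,\theta')<R+1\}
\]
is nonempty. Its image lies in the convex set $\mathcal X_R=\{x\in\mathcal X:\|x-x(\theta)\|\le\delta\}$, where $\delta=CR/\sqrt m$ is bounded by a constant. Put $W=m^{-1}\sum_{t\in K}(1+\varepsilon_t^2)V_{t-1}\ge1$, so that $\E_{\theta,a}W\le CV_a$.

On $\mathcal X_R$, the ratios $r_t=\sigma_t^2(\theta)/\sigma_t^2(x)$, $t\in K$, are at most $C(RW)^C$. Under (S) this follows from $r_t\le1+A_t\delta$ and $A_t^2\le CmW$. Under (R) it follows from $r_t\le e^{A_t\delta}\le C(mW)^{C\delta}$, since $m=(CR/\delta)^2$ and $\delta^{-\delta}$ is bounded.

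The Hessian of the $t$-th term of $L_K$ has norm at most $(1+\varepsilon_t^2r_t)A_t^2$. Therefore
\[
\Lambda:=m^{-1/2}\sup_{\mathcal X_R}\|\nabla L_K\|
\le m^{-1/2}\Bigl\|\sum_{t\in K}(\varepsilon_t^2-1)\nabla g_t\{x(\theta)\}\Bigr\|+C(RW)^C .
\]
The first term has second moment at most $CV_a$, by orthogonality of martingale differences. Thus $\P_{\theta,a}(\Lambda>h)\le CV_aRh^{-c}$ for $h\ge1$.

Let $d=p+q+1$. By the definition of $\rho$, the set $x(\Theta_R)$ has a net of mesh $1/(h\sqrt m)$ consisting of at most $C(Rh)^d$ of its points. If $\tth_K\in\Theta_R$ and $\Lambda\le h$, the event in (\ref{fixed}) occurs at a point of the net. Hence
\[
\P_{\theta,a}(\tth_K\in\Theta_R)\le CV_a\bigl\{Rh^{-c}+(Rh)^de^{-c_2R^2}\bigr\}.
\]
Take $h=\exp\{c_2R^2/(2d)\}$ and sum over $R\ge\lfloor\sqrt y\rfloor$. The case $y<1$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tdet}]
In this proof $C$ is absolute. Consider $J\in\cJ$ with $|J|\ge2$ and the episode containing its first point. Call $J$ \emph{covered} if it lies in the block $I$ of this episode. Otherwise $I$ is a proper sub-block of $J$ with the same first point. Let $J^\flat$ be the right half of $J^-$. For covered $J$, put
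\[
R_J=|J^\flat|\rho^2(\tth_{J^\flat},u),
\]
where $u$ is the value used in that episode. For all other $J\in\cJ$, put $R_J=0$.

\emph{Step 1: the error inherited at the start of a block.} We show that
\begin{equation}\label{stab}
\sum_{J\in\cJ}w(|J|)R_J\le4\zz\sum_{K\in\cT}w(|K|).
\end{equation}
Fix $k\ge0$ and an episode occupying $(a,a']$. Let $n_k$ be the number of members of $\cT$ that begin in $(a,a']$ and have length at least $2^k$. Consider the covered blocks $J$ among them.

Suppose that such a $J$ begins at $a+1$. Then $|J^\flat|\le|I|/2\le|S|$, so $J^\flat=B^{(l)}$ with $l\ge j$, and (\ref{pre}) gives $R_J\le\zz l$. Here $l$ is the number of blocks beginning at $a+1$ with length between $|J|$ and $|B|$. They all belong to $\cT$, so $R_J\le\zz n_k$.

For each of the remaining $J$, if there are any, the block $J^\flat$ lies in $I$ and ends before $a'$. It also lies in the predecessor of $J$ in $\cJ$, so these blocks are disjoint. Let $\cP$ be the coarsest partition of $I$ that contains them all. Then $|\cP|-1$ is the number of blocks $K\subseteq I$ that strictly contain some $J^\flat$. Such a $K$ either contains $J$, or ends with $J^\flat$, in which case the next block of length $|K|$ begins with $J$ and contains it. Hence $|\cP|\le1+2n_k\le3n_k$. There was no alarm at time $a'-1$, so these $R_J$ sum to at most $3\zz n_k$.

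Summing over episodes gives $\sum_{|J|\ge2^k}R_J\le4\zz\,\#\{K\in\cT:|K|\ge2^k\}$ for every $k$. Summation against the increments of $w$ proves (\ref{stab}).

\emph{Step 2: within a block, shortening is paid for by noise.} Fix $J\in\cJ$ with $|J|\ge2$. Write $Z=Z_J$ and $\xi(K)=|K|\rho^2(\tth_K,\theta_J)$. Number the episodes meeting $J$ as $0,\ldots,r$, and denote their ingredients by $B_i,j_i,S_i,u_i,I_i$. For $i\ge1$, both $B_i$ and $I_i$ are proper sub-blocks of $J$. Put
\[
H_i=I_i\cap J,\qquad x_i=|H_i|\rho^2(u_i,\theta_J).
\]
Then $x_i\le2\xi(S_i)$.

If episode $i$ ends with an alarm and the new reference block is a proper sub-block of $J$, let $\cP_i$ consist of the members of the alarm partition that lie in $J$. Otherwise put $\cP_i=\{H_i\}$; in this case the episode includes all of $H_i$. In both cases $\cP_i$ is a partition of $H_i$. Put $\pi_i=|\cP_i|-1$, and let $\Gamma_i$ be the set of members of $\cP_i$ that lie within episode $i$. Then $\Gamma=\bigcup_i\Gamma_i$ is a partition of $J$, and $B_i\in\Gamma_{i-1}$ for $i\ge1$. We claim that
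\begin{equation}\label{alarm}
\zz\pi_i\le\sum_{K\in\Gamma_i}|K|\rho^2(\tth_K,u_i)\le2\sum_{K\in\Gamma_i}\xi(K)+2x_i .
\end{equation}
The second inequality is the triangle inequality. The first is trivial if $\pi_i=0$, and follows from the alarm if $H_i=I_i$. In the remaining case, $i=0$ and $J$ is covered. Merge the members of the alarm partition $\cP$ that lie in $J$ into the single block $J$. There was no alarm before $J$, so the members preceding $J$ contribute at most $\zz(|\cP|-\pi_0)$ to the sum in (\ref{test}). At the alarm the sum exceeds $\zz|\cP|$, which proves the claim.

If $j_i=0$, put $l_i=0$. If $j_i\ge1$, then (\ref{pre}) fails for $j_i-1$. So for some $l_i\ge j_i$,
\begin{equation}\label{fail}
\zz l_i\le2\xi(B_i^{(l_i)})+\xi(B_i^{(j_i-1)})\le3\xi(E_i),
\end{equation}
where $E_i$ is one of these two blocks. Define
\[
G=\sum_{i=0}^r\pi_i+\sum_{i=1}^rl_i,\qquad\Xi=\kappa(r+1+G)+Z .
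\]
Refining $\Gamma$ so that it contains $B_i^{(l)}$ adds $l$ members. The blocks $B_1,\ldots,B_r$ are distinct members of $\Gamma$, and $|\Gamma|\le r+1+\sum_i\pi_i$. By (\ref{noise}), each of the sums
\[
\sum_{K\in\Gamma}\xi(K),\qquad\sum_{i\ge1}\xi(S_i),\qquad\sum_{i\ge1,\ j_i\ge1}\xi(E_i)
\]
is therefore at most $\Xi$. With (\ref{alarm}) and (\ref{fail}), this gives
\begin{equation}\label{three}
\zz G\le9\Xi+2x_0,\qquad\sum_{t\in J}\rho^2(\hth_t,\theta_J)\le x_0+2\Xi,\qquad N_J\le r+1+G .
\end{equation}

\emph{Step 3: the number of episodes.} Put $d_i=\log_2(|J|/|H_i|)\ge0$. Every member of $\cP_i$ has length at least $2^{-\pi_i}|H_i|$. Hence, for $i\ge1$,
\begin{equation}\label{depth}
d_i\le d_{i-1}+\pi_{i-1}+j_i-\one(\text{episode $i$ is doubled}).
\end{equation}
So at most $d_0+G$ of the episodes $1,\ldots,r$ are doubled. Suppose that $1\le i<r$, that episode $i$ is not doubled, and that $\pi_i=0$. Then $B_{i+1}=I_i$ ends at an even multiple of $|I_i|$, so episode $i+1$ is doubled. Consequently
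\begin{equation}\label{count}
r\le2d_0+3G+1 .
\end{equation}
Inserting this into the first inequality of (\ref{three}) and using $\kappa\le\zz/400$, we obtain
\begin{equation}\label{G}
G\le0.05(d_0+1)+(10Z+3x_0)/\zz .
\end{equation}

\emph{Step 4: entering and leaving a block.} If episode $0$ begins at the first point of $J$, put $k_J=\max\{0,\log_2(|J|/|B_0|)\}$. Otherwise put $k_J=0$. Let $y_J=1+(Z_J+R_J)/\zz$.

If $J$ is covered, then $d_0=0$ and $x_0\le4R_J+4\xi(J^\flat)\le4R_J+8\kappa+4Z$.

If $J$ is not covered, then $B_0$ ends with $J^-$ and $|S_0|\le|J|/2$. Every block $B_0^{(l)}\subseteq J^-$ belongs to a partition of $J^-$ with at most $k_J+l+1$ members. When $j_0\ge1$, both blocks in (\ref{fail}) lie in $J^-$, so $\zz l_0\le3\kappa(k_J+2l_0)+3Z$. Hence $j_0\le0.01k_J+4Z/\zz$, which also holds when $j_0=0$. Moreover, $d_0\le k_J+j_0$ and $x_0\le2\kappa(k_J+j_0+1)+2Z$.

In both cases $d_0\le1.01k_J+Cy_J$ and $x_0/\zz\le0.006k_J+Cy_J$. Now (\ref{G}) and (\ref{count}) give
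\[
G\le0.07k_J+Cy_J,\qquad r+1\le3k_J+Cy_J ,
\]
and (\ref{three}) gives
\begin{equation}\label{local}
\sum_{t\in J}\rho^2(\hth_t,\theta_J)+\zz N_J\le C\zz(k_J+y_J).
\end{equation}

Let $J'$ be the successor of $J$ in $\cJ$. If an episode begins with $J'$, its reference block either contains $J$ or belongs to $\cP_r$. Since $|J'|\le2|J|$, (\ref{depth}) shows that
\[
k_{J'}\le1+d_r+\pi_r\le1+\min_id_i+G .
\]
The blocks $H_i$ cover $J$, so $\min_id_i\le\log_2(r+1)\le0.01(r+1)+C$. Therefore
\begin{equation}\label{contract}
k_{J'}\le0.1k_J+Cy_J .
\end{equation}
For $|J|=1$, put $k_J=0$ and $y_J=1$; then (\ref{local}) and (\ref{contract}) are immediate. Multiply (\ref{contract}) by $w(|J'|)\le4w(|J|)$ and sum. This yields $\sum_Jw(|J|)k_J\le C\sum_Jw(|J|)y_J$. Together with (\ref{local}) and (\ref{stab}), it proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tsmb}]
\emph{Step 1: from parameters to forecasts.} For $K=(a,a+m]$ and a large constant $C_2$, define
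\[
\eta_K=\sup_{\delta>0}\Bigl\{\sum_{t\in K}\min(1,A_t^2\delta^2)-C_2m\delta^2\Bigr\}\in[0,m].
\]
By (\ref{deriv}), for all $u\in\Theta$,
\begin{equation}\label{eta1}
\sum_{t\in K}D^2\{\sigma_t^2(u),\sigma_t^2(\theta)\}\le Cm\rho^2(u,\theta)+\eta_K .
\end{equation}
We show that
\begin{equation}\label{eta2}
\P_{\theta,a}(\eta_K>y)\le CV_ae^{-cy}.
\end{equation}
Put $\widetilde V_t=\sum_{k=0}^{N_0-1}\E_{\theta,t}V_{t+k}$. By (\ref{drift}), $V_t\le\widetilde V_t\le CV_t$ and
\[
\E_{\theta,t}\widetilde V_{t+1}\le\widetilde V_t-V_t/2+C_1\le(1-c)\widetilde V_t+C_1 .
\]
For an integer $h\ge0$, let $F_h=\#\{t\in K:A_t>2^h\}$, $\Gamma_h=2^{(2+2\chi)h}$ and $U_t=1+\widetilde V_t/\Gamma_h$. By (\ref{AV}), $A_{t+1}>2^h$ implies $\widetilde V_t\ge c\Gamma_h$. Hence
\[
\E_{\theta,t}U_{t+1}\le U_t\exp\{C_1/\Gamma_h-c_3\one(A_{t+1}>2^h)\},
\]
and so $\E_{\theta,a}\exp(c_3F_h-C_1m/\Gamma_h)\le CV_a$. Also $\E_{\theta,a}F_h\le CV_am/\Gamma_h$. With $f_h=(C_1/c_3)m2^{-(2+\chi)h}$, these two bounds give
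\[
\P_{\theta,a}(F_h>f_h+y)\le CV_a\min(e^{-c_3y},2^{-\chi h})\le CV_ae^{-c_3y/2}2^{-\chi h/2}.
\]
Thus $F=\sup_h(F_h-f_h)_+$ has a tail as in (\ref{eta2}). Finally,
\[
\sum_{t\in K}\min(1,A_t^2\delta^2)\le\delta^2m+3\delta^2\sum_{h:\,2^h<1/\delta}4^hF_h\le C_2m\delta^2+4F
\]
for a suitable $C_2$. This proves (\ref{eta2}).

\emph{Step 2: all partitions at once.} Put $\zeta_K=|K|\rho^2(\tth_K,\theta)+\eta_K$, so that $\zeta_K\le C|K|$. By Theorem~\ref{Tpar} and (\ref{eta2}), $\E_{\theta,a}e^{2\lambda\zeta_K}\le\min(CV_a,e^{2C\lambda m})$ for small $\lambda>0$. The Cauchy--Schwarz inequality and (\ref{drift}) give
\[
\E_{\theta,a}\bigl(e^{\lambda\zeta_K}V_{a+m}^{1/2}\bigr)
\le CV_a^{1/2}+Ce^{C\lambda m}\tau^{m/2}V_a^{1/2}\le C_3V_a^{1/2},
\]
provided that $\lambda$ is small enough. Now let $J$ begin at $a+1$. Successive conditioning shows that every partition $\cP$ of $J$ satisfies
\[
\E_{\theta,a}\exp\Bigl(\lambda\sum_{K\in\cP}\zeta_K\Bigr)\le C_3^{|\cP|}V_a^{1/2}.
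\]
Partitions correspond to binary trees, so at most $4^k$ of them have $k$ members. Choose $\kappa\ge\max\{1,\sup\rho^2,\lambda^{-1}\log(8C_3)\}$ and put
\[
Z=\max_{\cP}\Bigl\{\sum_{K\in\cP}(\zeta_K-\kappa)\Bigr\}_+ .
\]
Then $\E_{\theta,a}e^{\lambda Z}\le2V_a$. The definition of $Z$ and (\ref{eta1}) give (\ref{Z1}) and (\ref{Z2}).

\emph{Step 3: change of measure.} Consider the Kullback--Leibler divergence of the true conditional law of $(Y_t)_{t\in J}$, given $Y_1,\ldots,Y_a$, from $\P_{\theta,a}$. By the chain rule and convexity, its expectation is at most $\E\Delta_J(\theta)$. The entropy inequality $\E_PX\le\mathrm{KL}(P\|P')+\log\E_{P'}e^X$ yields
\[
\lambda\E Z\le\Delta+\log2+\nu\E\log Q_a .
\]
With $c=-\frac12\log b$, we have
\[
\log Q_a\le C+\sum_{j\ge1}\{\log(1+Y_{a+1-j}^2)-cj\}_+ .
\]
By (\ref{mom}), the $j$-th term has expectation at most $M/(cj)^2$. This completes the proof.
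\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
Let $e_t$ be the argument of $\varphi$ on the left side, and put $\bar C=\zz+\Delta+M$. It suffices to prove, for every $h\in\{1,2,4,\ldots\}$, that
\begin{equation}\label{goal}
\sum_{t\le n}\E\min(e_t,1/h)\le C\bar C\,\Omega,\qquad\text{where }\ \Omega=\sum_{t\le n}\min\{1/m(t),1/h\}.
\end{equation}
Indeed, since $e_t\le C$, the same inequality then holds with any $x>0$ in place of $1/h$. On $(0,\infty)$, every concave loss is a nonnegative mixture of the functions $1$, $y$ and $\min(y,x)$.

\emph{Step 1: the oracle partition.} Call a block $J\subseteq[1,n]$ \emph{good} if $|J|=1$ or $m(\max J)\ge4|J|$. Let $\cJ$ be the set of maximal good blocks. It is a partition of $[1,n]$ with first member $\{1\}$. If $J\in\cJ$ and $|J|\ge2$, then (\ref{profile}) gives $m(t)\ge3|J|$ on $J$ and at the last point of $J^-$. So the right half of $J^-$ is good, and the predecessor of $J$ has length at least $|J|/2$.

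Put $\theta_J=\theta^*(\max J)$. For $|J|\ge2$, both $J$ and $J^-$ satisfy (\ref{smb}) with this parameter. Hence (\ref{noise}) holds with $Z_J=Z(J,\theta_J)+Z(J^-,\theta_J)$, and $\E Z_J\le C\bar C$. For $|J|=1$, put $Z_J=0$. Theorem~\ref{Tdet} now applies, and we use it with $w(m)=\min\{1,(m/h)^2\}$.

\emph{Step 2: counting blocks.} For $2^k\le2n$, let $n_k$ be the number of blocks of length $2^k$ that meet $[1,n]$ and are not good. For all but at most two of them, the next block of the same length lies in $[1,n]$, and $m(t)<5\cdot2^k$ on it by (\ref{profile}). The inequality $m(t)<5\cdot2^k$ also holds for all $t\le\min(n,2^k)$. Therefore
\begin{equation}\label{bad}
2^kn_k\le5\,\#\{t\le n:m(t)<5\cdot2^k\}.
\end{equation}

Let $F$ be the total length of the members of $\cJ$ shorter than $h$. If $h\le n$, they lie in blocks of length $h$ that are not good, so $F\le25h\Omega$ by (\ref{bad}). If $h>n$, then $F\le n=h\Omega$.

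The part in $[1,n]$ of a member of $\cT$ of length $2^k<h$ is a union of these short members of $\cJ$. There are thus at most $2^{-k}F+1$ such members. Their total weight, over all $k$, is at most $F/h+C\min(1,n/h)\le C\Omega$, because $\Omega\ge\min(1,n/h)$.

The block of length $2^{k+1}$ containing a member of $\cT$ of length $2^k$ is not good. By (\ref{bad}), the number of members of $\cT$ of length at least $h$ is therefore at most
\[
C\sum_{t\le n}\ \sum_{k:\,2^k\ge\max\{h,\,m(t)/10\}}2^{-k}\le C\Omega .
\]
Thus $\sum_{K\in\cT}w(|K|)\le C\Omega$, and Theorem~\ref{Tdet} gives
\begin{equation}\label{long}
\sum_{J\in\cJ,\ |J|\ge h}\E\Bigl\{\sum_{t\in J}\rho^2(\hth_t,\theta_J)+\zz N_J+\bar C\Bigr\}\le C\bar C\,\Omega .
\end{equation}

\emph{Step 3: the loss on one block.} Let $J\in\cJ$ with $|J|\ge2$, and let $t\in J$. The block $J^-$ satisfies (\ref{smb}) with both $\theta_J$ and $\theta^*(t)$. Applying (\ref{Z1}) to the partition $\{J^-\}$ for both parameters, and taking expectations, gives $|J|\rho^2\{\theta_J,\theta^*(t)\}\le C\bar C$.

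Next, $D^2(v,v')\le C\cK(v,v')$. To see this, let $f$ be the characteristic function of $\log\varepsilon_1^2$, and choose $y_0>0$ with $|f|\ge1/2$ on $[0,y_0]$. Put $x=\log(v/v')$. The total variation distance between the two laws is at least $|f(y)||e^{iyx}-1|/2$ for every $y$. Take $y=\min(y_0,1/|x|)$ and use Pinsker's inequality. It follows that $\sum_{t\in J}\E D^2\{\sigma_t^2,\sigma_t^2(\theta_J)\}\le C\Delta$.

Finally, apply (\ref{Z2}) to a partition of size $N_J$ on whose members $\hth_t$ is constant. By the triangle inequality, the three bounds give
\[
\sum_{t\in J}\E e_t\le C\,\E\Bigl\{\sum_{t\in J}\rho^2(\hth_t,\theta_J)+\zz N_J+\bar C\Bigr\}.
\]
This is trivially true for $|J|=1$. By (\ref{long}), the members of $\cJ$ of length at least $h$ contribute at most $C\bar C\Omega$ to (\ref{goal}). The others contribute at most $F/h\le25\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tlow}]
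The upper bound follows from Theorem~\ref{Tmain}. For the lower bound, parametrize the segment in $\Theta$ as $\theta(f)$, $0\le f\le f_0$, so that $\sigma_t^2\{\theta(f)\}=v_t+f$. Here $v_t=\sigma_t^2\{\theta(0)\}$ is a known function of the past.

Consider the processes with $\sigma_t^2=v_t+f_t$, where $f_t\in[0,f_0]$ is deterministic. When driven by the same innovations, their squared returns are dominated by those under $\P_{\theta(f_0),0}$. By (\ref{drift}), they all satisfy (\ref{mom}) with some $M_0$, and
\begin{equation}\label{tight}
\P(v_t\le C_4)\ge7/8\qquad\text{for all $t$.}
\end{equation}
For Gaussian innovations, $\cK(v,v')\le(v-v')^2/(2vv')$. Hence
\begin{equation}\label{klf}
\cK(v_t+f,v_t+f')\le C(f-f')^2 .
\end{equation}

The sequence $a(t)=t-\bar m(t)$ is nondecreasing. Put $\tau_0=0$ and $\tau_{i+1}=\max\{t\le n:a(t)\le\tau_i\}$, until $n$ is reached. For $t$ in the $i$-th segment $(\tau_i,\tau_{i+1}]$, we have $a(t)\le\tau_i$, and $a(t)>\tau_{i-1}$ if $i\ge1$. So the window $(a(t),t]$ has $t-\tau_i$ points in this segment and $\tau_i-a(t)$ in the preceding one. Define
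\[
\mu_i=\max\Bigl[1,\ \max_{\tau_i<t\le\tau_{i+1}}\min\{t-\tau_i,\tau_i-a(t)\}\Bigr].
\]
On the $i$-th segment,
\begin{equation}\label{mu}
\bar m(t)\ge\max(\mu_i,t-\tau_i).
\end{equation}
This is clear if $t-\tau_i\ge\mu_i$. Otherwise $\mu_i\ge2$, and a time $t'$ attaining the inner maximum satisfies $t'>t$. Then $a(t)\le a(t')\le\tau_i-\mu_i$, which proves (\ref{mu}).

Fix a small $\delta_0\le f_0$. Let $f_t=f^{(i)}$ on the $i$-th segment, and keep $f_t$ constant after $n$. Starting from $f^{(-1)}=0$, draw $f^{(i)}$ uniformly from the leftmost subinterval of $[0,f_0]$ that has length $\delta_0\mu_i^{-1/2}$ and contains $f^{(i-1)}$. On each window, use the parameter of its longer part. By (\ref{klf}), the modeling bias is at most $C\delta_0^2$. So for small $\delta_0$, every realization of this prior belongs to $\mathfrak P(\bar m)$.

Fix $t$ in the $i$-th segment and condition on $f^{(0)},\ldots,f^{(i-1)}$. Divide the range of $f^{(i)}$ into $2\lceil\{\bar m(t)/\mu_i\}^{1/2}\rceil$ cells of equal length $\delta$. By (\ref{mu}),
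\[
\delta_0/4\le\delta\,\bar m(t)^{1/2}\le\delta_0/2 .
\]
Pair each $f$ in an odd-numbered cell with $f+\delta$. The divergence between the two corresponding laws of $Y_1,\ldots,Y_{t-1}$ is at most $C(t-\tau_i)\delta^2\le C\delta_0^2$. For small $\delta_0$, their total variation distance is thus at most $1/4$.

On the event in (\ref{tight}), $D(v_t+f,v_t+f+\delta)\ge c\delta$, so any forecast misses one of the two values by at least $c\delta/2$. The two error probabilities therefore sum to at least $7/8-1/4>1/2$. Averaging over the prior gives
\[
\E\,\varphi\{D^2(\widehat v_t,\sigma_t^2)\}\ge\tfrac14\varphi\{c/\bar m(t)\}\ge\tfrac c4\varphi\{1/\bar m(t)\},
\]
where $c\le1$ depends on $\Theta$ and $\Delta$, and the last step uses concavity. The prior does not depend on $t$, so we may sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tconvex}]
In the preceding construction, let $\P_0$ correspond to $f_t=0$, and let $\P_\tau'$ correspond to $f_t=f_0\one(t>\tau)$. For each of these processes, $\sum_tm(t)^{-\gamma}\le2\sum_{j\ge1}j^{-\gamma}\le2\gamma/(\gamma-1)$.

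Choose $\delta>0$ such that $D(v_t,v_t+f_0)\ge2\delta$ whenever $v_t\le C_4$. Let $F_t$ be the event that $v_t\le C_4$ and $D(\widehat v_t,v_t+f_0)<\delta$. We may assume that the risk under $\P_0$ is at most $\log n$. Then $\sum_{t\le n}\P_0(F_t)\le\delta^{-2\gamma}\log n$.

Let $k=\lfloor c_4\log n\rfloor$. For large $n$, one of $\lfloor n/k\rfloor$ disjoint intervals $(\tau,\tau+k]\subseteq[1,n]$ has $\P_0(F)\le n^{-1/2}$, where $F$ is the union of the $F_t$ over that interval. By (\ref{klf}), the divergence of $\P'_\tau$ from $\P_0$ up to time $\tau+k$ is at most $Ck$. The entropy inequality, applied to $\frac12\log n$ times the indicator of $F$, gives
\[
\P'_\tau(F)\le\frac{Ck+\log2}{\frac12\log n}\le\frac14
\]
for small $c_4$ and large $n$. By (\ref{tight}), at each of these $k$ times the error under $\P'_\tau$ is at least $\delta$ with probability at least $5/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Crates}]
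The fourth-moment bound implies (\ref{mom}). For a fixed $\theta\in\Theta$, the difference $u_t=\sigma_t^2-\sigma_t^2(\theta)$ satisfies
\[
u_t=\sum_j\beta_ju_{t-j}+(\theta_t-\theta)^\top(1,Y_{t-1}^2,\ldots,Y_{t-p}^2,\sigma_{t-1}^2,\ldots,\sigma_{t-q}^2)^\top .
\]
Suppose that $|\theta_t-\theta|\le m^{-1/2}$ on $I=(a,a+m]$. The coefficients of $1/\cB$ are $O(b_0^j)$, so Minkowski's inequality gives $(\E u_t^2)^{1/2}\le C(m^{-1/2}+b_0^{t-a})$ on $I$. Since $\cK\{\sigma_t^2,\sigma_t^2(\theta)\}\le Cu_t^2$, the interval $I$ satisfies (\ref{smb}) with a constant $\Delta$. We apply Theorem~\ref{Tmain} with this $\Delta$ and $\varphi(y)=y^\gamma$.

In (i), $m(t)\ge j$ at the $j$-th point of an interval of constancy. Summing $j^{-\gamma}$ over each interval and applying Jensen's inequality to their lengths gives the result.

In (ii), let $h$ be a power of two. If $t\ge h$ and $m(t)<h$, there is $t'\in(t-h,t]$ with $|\theta_{t'}-\theta_t|>h^{-1/2}$. At most $(H\sqrt h)^{1/s}$ such times $t$ can be at mutual distances of at least $h$. Hence
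\[
\#\{t\le n:m(t)<h\}\le h+\min\{n,\ h(H\sqrt h)^{1/s}\}.
\]
Now $\sum_tm(t)^{-\gamma}\le2\sum_{h\le2n}h^{-\gamma}\#\{t\le n:m(t)<h\}$. The first term of the count contributes at most $C\sum_{t\le n}t^{-\gamma}$. The second gives two geometric series, which meet at $h=(n^s/H)^{2/(2s+1)}$ and sum to at most $Cn(Hn^{-s})^{2\gamma/(2s+1)}$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baby, D. and Y.-X. Wang (2019). Online forecasting of total-variation-bounded sequences. \emph{Advances in Neural Information Processing Systems} 32.

Berkes, I., L. Horv\'ath and P. Kokoszka (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.

Bougerol, P. and N. Picard (1992). Stationarity of GARCH processes and of some nonnegative time series. \emph{J. Econometrics} 52, 115--127.

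Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

Cai, T. T. and M. G. Low (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. \emph{Ann. Statist.} 33, 184--213.

\v{C}\'\i\v{z}ek, P., W. H\"ardle and V. Spokoiny (2009). Adaptive pointwise estimation in time-inhomogeneous conditional heteroscedasticity models. arXiv:0903.4620.

Dahlhaus, R. and S. Subba Rao (2006). Statistical inference for time-varying ARCH processes. \emph{Ann. Statist.} 34, 1075--1114.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25, 1870--1911.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.

Gafni, T., G. Iyengar and A. Zeevi (2026). The cost of learning under multiple change points. arXiv:2602.11406.

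Huang, C. and K. Wang (2023). A stability principle for learning under non-stationarity. arXiv:2310.18304.

Ibragimov, I. A. and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

Lepski, O. V. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. \emph{Ann. Statist.} 43, 1178--1242.

Lepski, O. V., E. Mammen and V. Spokoiny (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. \emph{Ann. Statist.} 25, 929--947.

Ling, S. and M. McAleer (2002). Necessary and sufficient moment conditions for the GARCH$(r,s)$ and asymmetric power GARCH$(r,s)$ models. \emph{Econometric Theory} 18, 722--729.

Mazzetto, A. and E. Upfal (2023). An adaptive algorithm for learning with unknown distribution drift. \emph{Advances in Neural Information Processing Systems} 36.

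Mercurio, D. and V. Spokoiny (2004). Statistical inference for time-inhomogeneous volatility models. \emph{Ann. Statist.} 32, 577--602.

Spokoiny, V. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. \emph{Ann. Statist.} 26, 1356--1378.

Spokoiny, V. (2009). Multiscale local change point detection with applications to value-at-risk. \emph{Ann. Statist.} 37, 1405--1436.

Veness, J., M. White, M. Bowling and A. Gy\"orgy (2013). Partition tree weighting. \emph{Proceedings of the Data Compression Conference}.

Willems, F. M. J., Y. M. Shtarkov and T. J. Tjalkens (1995). The context-tree weighting method: basic properties. \emph{IEEE Trans. Inform. Theory} 41, 653--664.
\par}

\end{document}
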